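# Forestlike Derivations for Multi-Agent STIT Logics: Existence up to One Label, and Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyon and van Berkel showed that their labelled calculi for single-agent STIT logics need only forestlike sequents. We ask whether this remains true for $m$ agents with at most $n$ choices each, where $n=0$ means no limit. Call a sequent *acyclic* if its undirected graph is a forest. For all $m$ and $n$ and every theorem $\phi$, we show that $w:\Box\phi$ has a derivation in the unmodified cut-free calculus that uses only acyclic sequents. The sequent $w:\phi$ has a derivation in which every cycle passes through $w$, and this exception is unavoidable for $m\ge2$. We then fix $m\geq 2$ and $n$, and bound the number of labels that acyclic derivations of $w:\Box\phi$ need in the worst case, for $\phi$ of length $\ell$. With limited choice it lies between $2^{\Omega(\ell)}$ and $2^{\ell^{O(1)}}$. With unlimited choice it is $2^{2^{2^{\Theta(\ell)}}}$. If cycles are allowed, polynomially many and doubly exponentially many labels suffice, respectively.

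## 1 Introduction

STIT logics describe what agents bring about by their choices [2]. The basic systems $\mathsf{Ldm}^m_n$ go back to Xu [12]. They have $m$ agents, who choose independently of one another and have at most $n$ options each. With unlimited choice, satisfiability is NP-complete for one agent and NEXPTIME-complete for two or more [1]. Labelled sequent calculi for STIT were developed in [3,8,11].

A labelled sequent is a graph whose vertices carry formulae, and it matters which graphs a calculus needs. A forest can be read as a formula and written as a nested sequent, whereas an arbitrary graph comes with no such reading. Lyon and van Berkel [8] refined their labelled calculi into calculi $\mathsf{Ldm}^m_n\mathsf L$ and proved that, for $m=1$, *forestlike* sequents suffice. For several agents they observed that the rule for independence of agents leads beyond forests. Their later multi-agent decision procedure [9] accordingly works with more general graphs and a loop check.

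We ask whether this loss of structure is real: *how far from a forest must the sequents of a multi-agent derivation be?* One would expect them to be very far from it. Independence makes every choice of one agent meet every choice of another, so the models are grids.

Our answer has three parts.

1. Forests suffice, up to one label. For every theorem $\phi$, the sequent $w:\Box\phi$ has a derivation whose sequents are forests once the direction of edges is ignored. The sequent $w:\phi$ has a derivation whose sequents become forests when $w$ is deleted (Thm. 2). No rule is added to the calculus, and for $m\ge2$ the deletion cannot be avoided (Prop. 1).
2. These derivations are found by a terminating proof-search, which yields a finite counter-model when it fails (Thm. 3).
3. For $m\ge2$, staying within forests costs an exponential. The worst-case number of labels for $w:\Box\phi$ is exponential in a polynomial when choice is limited, and triply exponential when it is not (Thm. 4).

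The result closest to ours, besides [8], is that of Ciabattoni, Lyon, Ramanayake and Tiu [4]. They show that polytree sequents suffice for tense logics with *path axioms*, by replacing structural rules with propagation rules. Their method does not cover axioms such as $\langle1\rangle\langle2\rangle p\to\langle2\rangle\langle1\rangle p$, nor rules with several premises. Display calculi [7] do treat such axioms with tree-shaped sequents, but they have a contraction rule that duplicates whole structures. The calculi $\mathsf{Ldm}^m_n\mathsf L$ cannot duplicate a structure, and repeating its construction may give a different result, because the rules branch.

We overcome this by building many disjoint versions and applying the pigeonhole principle. That idea comes from on-line Ramsey theory, where Grytczuk, Hałuszczak and Kierstead [5] force monochromatic forests while playing on forests. Our lower bounds borrow the doubling argument behind union by size. Hintikka sets and binary counters are standard tools for such logics (cf. [10]).

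Sec. 2 recalls the logics and calculi. Sec. 3 states the main theorem and develops the tools for it, and Sec. 4 proves it by proof-search. Sec. 5 contains the lower bounds. Two routine proofs are in App. A.

## 2 Logical Preliminaries

Throughout, $m\geq1$, $n\ge0$ and $Ag=\{1,\dots,m\}$.

**Definition 1 (The Language).** With $i\in Ag$ and $p$ a propositional variable, formulae are given by
$$\phi::=p\mid\overline p\mid\phi\wedge\phi\mid\phi\vee\phi\mid\Box\phi\mid\Diamond\phi\mid[i]\phi\mid\langle i\rangle\phi .$$
The negation $\overline\phi$ is obtained by dualizing all operators and literals, and $\phi\to\psi$ stands for $\overline\phi\vee\psi$. The length $|\phi|$ counts symbols, each literal counting as one. We also write $[0]$ for $\Box$ and $\langle0\rangle$ for $\Diamond$.

**Definition 2 (Models [6,8]).** An $\mathsf{Ldm}^m_n$-model is a tuple $(W,\{\mathcal R_i\}_{i\in Ag},V)$, with $W\neq\emptyset$ and $V$ a valuation, such that:

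- **(C1)** each $\mathcal R_i$ is an equivalence relation on $W$, whose classes are called *$i$-choices*;
- **(C2)** $\bigcap_{i\in Ag}\mathcal R_i(u_i)\ne\emptyset$ for all $u_1,\dots,u_m\in W$;
- **(C3)** if $n>0$, there are at most $n$ $i$-choices for each $i$.

The operators $[i]$ and $\langle i\rangle$ quantify over the current $i$-choice, and $\Box$ and $\Diamond$ over $W$. The *theorems* of $\mathsf{Ldm}^m_n$ are the formulae true throughout all such models.

A *sequent* is a finite multiset of labelled formulae $x:\phi$ and relational atoms $\mathcal R_ixy$. For $i\in Ag$, write $x\sim_iy$ if $x$ and $y$ are joined by a possibly empty path of $\mathcal R_i$-atoms, traversed in either direction. This is the side condition that [8] expresses by propagation automata. The classes of $\sim_i$ are the *$i$-classes*. We let $x\sim_0y$ hold for all labels.

Fig. 1 shows the calculus $\mathsf{Ldm}^m_n\mathsf L$ of [8, Fig. 3]. Every premise contains its conclusion, so we list only what is added.

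| Rule | The conclusion contains | The premises add |
|---|---|---|
| $(\mathsf{id})$ | $x:p$ and $x:\overline p$ | no premise |
| $(\vee)$ | $x:\phi\vee\psi$ | $x:\phi,\ x:\psi$ |
| $(\wedge)$ | $x:\phi\wedge\psi$ | $x:\phi$ in one premise, $x:\psi$ in the other |
| $(\Box)$ | $x:\Box\phi$ | $v:\phi$ |
| $(\Diamond)$ | $x:\Diamond\phi$ | $u:\phi$ |
| $([i])$ | $x:[i]\phi$ | $\mathcal R_ixv,\ v:\phi$ |
| $(\mathsf{Pr}_i)$ | $x:\langle i\rangle\phi$, where $x\sim_iu$ | $u:\phi$ |
| $(\mathsf{IOA})$ | | $\mathcal R_1u_1v,\dots,\mathcal R_mu_mv$ |
| $(\mathsf{APC}^i_n)$, if $n>0$ | | $\mathcal R_iu_ku_l$, one premise for each $0\le k<l\le n$ |

**Fig. 1.** The calculus $\mathsf{Ldm}^m_n\mathsf L$, with $i\in Ag$. The eigenvariable $v$ is fresh. The labels $u,u_0,u_1,\dots$ need not occur in the conclusion. Conclusions of $(\mathsf{id})$ are called *initial*.

**Theorem 1 (Soundness and Completeness [8]).** *The sequent $w:\phi$ is derivable in $\mathsf{Ldm}^m_n\mathsf L$ iff $\phi$ is a theorem of $\mathsf{Ldm}^m_n$.*

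We read derivations bottom-up, as attempts to build a counter-model. Say that $x$ **asserts** $\alpha$ if $x:\overline\alpha$ occurs in the sequent. The logical rules then act as follows, for $0\le i\le m$.

- If $x$ asserts $\alpha\wedge\beta$, it can be made to assert both conjuncts.
- If $x$ asserts $\alpha\vee\beta$, we can split into a premise where it asserts $\alpha$ and one where it asserts $\beta$.
- If $x$ asserts $[i]\alpha$, any $u\sim_ix$ can be made to assert $\alpha$.
- If $x$ asserts $\langle i\rangle\alpha$, we can introduce a fresh *witness* $v$ asserting $\alpha$. It comes with the atom $\mathcal R_ixv$ if $i>0$, and with no atom if $i=0$.

We *can force* a property from a sequent $\Lambda$ if there is a finite tree of inferences with root $\Lambda$, each of whose leaves is initial or has the property.

## 3 Acyclic Derivations

### 3.1 Acyclic Sequents

**Definition 3 (Acyclicity).** The *graph* of a sequent is the undirected multigraph on its labels with one edge for each occurrence of a relational atom. A *component* is a connected component of this graph. A sequent is *acyclic* if its graph has no cycle, where loops and pairs of parallel edges count as cycles. A derivation is acyclic if all its sequents are.

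*Remark 1.* The forestlike sequents of [8] have their edges directed away from a root. For $m\ge2$, the eigenvariable of $(\mathsf{IOA})$ has several incoming edges, so that definition fails for a purely notational reason. Neither the side conditions nor the semantics depend on the direction of an atom, and every acyclic sequent becomes forestlike when suitable atoms are reversed.

The literal analogue of the single-agent result is false.

**Proposition 1.** *Let $m\ge2$ and $n\geq0$. The formula $\phi=\langle1\rangle\langle2\rangle p\to\langle2\rangle\langle1\rangle p$ is a theorem, but $w:\phi$ has no acyclic derivation.*

*Proof.* Validity follows from (C2). In a derivation of $w:\phi$, only $w$ asserts $\langle1\rangle\langle2\rangle p\wedge[2][1]\overline p$ or either conjunct. In an initial sequent some $z$ asserts $p$ and $\overline p$. The first assertion requires atoms $\mathcal R_1wy$ and $\mathcal R_2yz$ with $w,y,z$ distinct. The second requires $w\sim_2x\sim_1z$ for some $x$. This gives a walk from $w$ to $z$ in which no $\mathcal R_2$-edge follows an $\mathcal R_1$-edge. In a forest, however, every walk from $w$ to $z$ crosses $\mathcal R_1wy$ and later $\mathcal R_2yz$. ∎

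*Example 1.* For the same $\phi$, the sequent $w:\Box\phi$ does have an acyclic derivation. Apply $(\Box)$ *twice*, obtaining $w_1$ and $w_2$, which both assert $\overline\phi$. Introduce the witnesses $y$ and $z$ starting from $w_1$. Then apply $(\mathsf{IOA})$ with $u_1=z$, $u_2=w_2$ and distinct new labels $u_3,\dots,u_m$. This gives the path
$$w_1\overset{1}{\text{ ––– }}y\overset{2}{\text{ ––– }}z\overset{1}{\text{ ––– }}v\overset{2}{\text{ ––– }}w_2 .$$
Now $[2][1]\overline p$ at $w_2$ yields $[1]\overline p$ at $v$, and then $\overline p$ at $z$, which already asserts $p$.

In the example, $w_1$ and $w_2$ behave alike because nothing branches. In general they need not. Nevertheless, the example is typical.

**Theorem 2 (Acyclic Derivations).** *Let $m\ge1$ and $n\ge0$, and let $\phi$ be a theorem of $\mathsf{Ldm}^m_n$. In $\mathsf{Ldm}^m_n\mathsf L$:*

1. *$w:\Box\phi$ has an acyclic derivation;*
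2. *$w:\phi$ has a derivation in which every cycle of every sequent passes through $w$. In particular, all its sequents have treewidth at most $2$.*

The proof is completed in Sec. 4.

### 3.2 Stacks and Their Copies

Fix a formula $\phi$ of length $\ell$. Let $\Sigma$ be the set of subformulae of $\chi:=\overline\phi$, so that $|\Sigma|\le\ell$. For $0\le i\le m$, let $\Sigma_i$ consist of the members of $\Sigma$ of the form $[i]\alpha$ or $\langle i\rangle\alpha$. The *$i$-type* of $H\subseteq\Sigma$ is $H|_i:=H\cap\Sigma_i$.

**Definition 4 (Hintikka Set, Support).** A set $H\subseteq\Sigma$ is a *Hintikka set* if:

- it contains no pair of complementary literals;
- it contains both conjuncts of each of its conjunctions, and a disjunct of each of its disjunctions;
- it contains $\alpha$ whenever it contains $[i]\alpha$, for $0\le i\le m$.

A label $x$ *supports* $\psi\in\Sigma_i$ if some $y\sim_ix$ asserts $\psi$. It supports any other $\psi\in\Sigma$ if it asserts $\psi$ itself. It supports a set if it supports every member.

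Support persists from conclusion to premises. Labels related by $\sim_i$ support the same members of $\Sigma_i$.

**Lemma 1 (Saturation).** *If $x$ supports $G\subseteq\Sigma$, then we can force, without new labels or atoms, that $x$ supports a Hintikka set $H\supseteq G$.*

The proof is in App. A. We will record the progress of proof-search in a small object, called a stack, and keep many copies of it in the sequent.

**Definition 5 (Stack, Leader).** Consider a non-empty sequence $S=(H_1,\dots,H_r)$ of Hintikka sets. Suppose that each index $j>1$ has an *origin* $(\pi(j),\langle i_j\rangle\alpha_j)$, where $\pi(j)<j$ and $0\le i_j\le m$. An index $j$ is a *leader* if, for some $i\in Ag$, the type $H_j|_i$ differs from $H_l|_i$ for all $l<j$. In particular, $1$ is a leader. We call $S$ a *stack* if:

- **(a)** $\chi\in H_1$, and all $H_j$ have the same $0$-type;
- **(b)** for $j>1$, the index $\pi(j)$ is a leader, $\langle i_j\rangle\alpha_j\in H_{\pi(j)}$, $\alpha_j\in H_j$, and $H_j$ has the same $i_j$-type as $H_{\pi(j)}$;
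- **(c)** distinct indices have distinct origins;
- **(d)** if $n>0$, then $H_1,\dots,H_{r-1}$ have at most $n$ distinct $i$-types for each $i\in Ag$.

Whether $j$ is a leader depends only on $H_1,\dots,H_j$.

**Definition 6 (Successor).** A stack $S'$ is a *successor* of $S$ if it arises from $S$ in one of two ways:

- by appending one entry;
- by choosing a leader $j$, deleting all later entries, and replacing $H_j$ with a proper superset, with the origins unchanged.

Put $\lambda=mn+1$ if $n>0$, and $\lambda=m2^\ell$ if $n=0$. Further, put
$$\rho=1+\lambda\ell,\qquad b=\rho^2\ell\,2^\ell,\qquad h=\big((\rho+1)(\ell+1)+1\big)^{\lambda+1}.$$

**Lemma 2 (Bounded Progress).** *A stack has at most $b$ successors. A sequence of stacks, each a successor of the previous one, has at most $h$ members.*

This is also proved in App. A.

**Definition 7 (Stability).** For a stack $S$ and $0\le i\le m$, let $T_i=\{H_j|_i:1\le j\le r\}$. We call $S$ *stable* if:

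- **(S1)** $n=0$, or $|T_i|\le n$ for all $i\in Ag$;
- **(S2)** for every $(\tau_0,\dots,\tau_m)\in T_0\times\dots\times T_m$, some Hintikka set $H$ has $H|_i=\tau_i$ for all $i$;
- **(S3)** for every leader $l$ and every $\langle i\rangle\alpha\in H_l$ with $0\le i\le m$, the pair $(l,\langle i\rangle\alpha)$ is the origin of some index.

Every member of $T_i$ is the $i$-type of a leader, namely of the first index that has it.

**Lemma 3 (Counter-Models).** *If some stack is stable, then $\phi$ has a finite counter-model.*

*Proof.* Let $W$ consist of the Hintikka sets $H$ with $H|_i\in T_i$ for $0\le i\le m$. Let $\mathcal R_i$ relate sets with the same $i$-type, and let $V(p)=\{H\in W:p\in H\}$. Condition (C1) is immediate, (C2) follows from (S2), and (C3) from (S1). By (a), all members of $W$ have the same $0$-type.

We show by induction on $\psi$ that $\psi\in H$ implies that $\psi$ is true at $H$. The propositional cases are clear. If $[i]\alpha\in H$, then every member of $W$ with the same $i$-type contains $[i]\alpha$, and hence $\alpha$. If $\langle i\rangle\alpha\in H$, take a leader $l$ with $H_l|_i=H|_i$. By (S3) and (b), some $H_j$ contains $\alpha$ and has this $i$-type. Thus $\chi$ is true at $H_1$. ∎

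**Definition 8 (Copy, Territory).** A *copy* of $S$ in a sequent is a tuple $(x_1,\dots,x_r)$ of labels such that each $x_j$ supports $H_j$, and $x_j\sim_{i_j}x_{\pi(j)}$ for $j>1$. Its *territory* is the union of the components of $x_1,\dots,x_r$. Copies are *separated* if their territories are pairwise disjoint.

A copy remains a copy further up in a derivation. It records nothing else about its territory, which may be very large.

**Lemma 4 (Growth).** *Let $(x_1,\dots,x_r)$ be a copy of $S$ and let $j$ be a leader. Suppose that $x_j$ supports some $\psi\notin H_j$. Then we can force, without new labels or atoms, that an initial segment of $(x_1,\dots,x_j)$ is a copy of a successor of $S$.*

*Proof.* We use induction on $j$. By Lem. 1, force $x_j$ to support a Hintikka set $H'\supseteq H_j\cup\{\psi\}$.

Suppose that $j=1$, or that $H'$ agrees with $H_j$ on $\Sigma_0\cup\Sigma_{i_j}$. Then $(H_1,\dots,H_{j-1},H')$ satisfies (a)–(d). It is a successor of $S$, and $(x_1,\dots,x_j)$ is a copy of it.

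Otherwise, take $\psi'\in H'\setminus H_j$ in $\Sigma_0\cup\Sigma_{i_j}$. Since $x_j\sim_{i_j}x_{\pi(j)}$, the label $x_{\pi(j)}$ supports $\psi'$. By (a) and (b), $\psi'\notin H_{\pi(j)}$. Apply the induction hypothesis to the leader $\pi(j)$. ∎

## 4 Proof-Search on Forests

Put $g=\max(m,n+1)$. The next lemma spends $g$ copies of a stack to obtain one copy of a successor. The point is that $(\mathsf{IOA})$ and $(\mathsf{APC}^i_n)$ can take each of their arguments from a different copy.

**Lemma 5 (Step).** *Let $c_1,\dots,c_g$ be copies in $\Lambda$, not necessarily distinct, of a stack $S$ that is not stable. Let $U$ be the union of their territories. Then we can force a copy of a successor of $S$ in such a way that, on each branch:*

1. *at most one label $v$ is added;*
2. *the labels of the new copy and of all new atoms lie in $U\cup\{v\}$;*
3. *if $\Lambda$ is acyclic and $c_1,\dots,c_g$ are separated, all sequents are acyclic.*

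*Proof.* We distinguish three cases.

*(S1) fails for agent $i$.* Choose leaders $j_0,\dots,j_n$ with pairwise distinct $i$-types. Let $u_k$ be the label at position $j_k$ of $c_{k+1}$, and apply $(\mathsf{APC}^i_n)$ to $u_0,\dots,u_n$.

Consider the premise that joins $u_k$ and $u_l$. One of the two types contains a formula that the other lacks, say $\psi\in H_{j_l}|_i\setminus H_{j_k}$. Now $u_k$ supports $\psi$, so Lem. 4 applies to $c_{k+1}$. If the copies are separated, the new edge joins different components.

*(S2) fails for $(\tau_0,\dots,\tau_m)$.* For $i\in Ag$, choose a leader $j_i$ of $i$-type $\tau_i$, and let $u_i$ be the label at position $j_i$ of $c_i$. Apply $(\mathsf{IOA})$ to $u_1,\dots,u_m$. The eigenvariable $v$ supports $\tau_0\cup\dots\cup\tau_m$. By Lem. 1, force it to support a Hintikka set $H$ that includes this union.

By the choice of the tuple, there is some $\psi\in H|_i\setminus\tau_i$ with $0\le i\le m$. If $i>0$, then $u_i$ supports $\psi\notin H_{j_i}$. If $i=0$, then $u_1$ supports $\psi\notin H_{j_1}$. In both cases Lem. 4 applies. If the copies are separated, the new edges join $v$ to $m$ different components.

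*(S1) holds and (S3) fails for $(l,\langle i\rangle\alpha)$.* Let $c_1=(x_1,\dots,x_r)$. Some $y\sim_ix_l$ asserts $\langle i\rangle\alpha$, and we introduce a witness $v$ for this assertion. If $i>0$, this adds one pendant edge in the component of $x_l$. If $i=0$, it adds no edge.

The label $v$ supports $\{\alpha\}\cup H_l|_0\cup H_l|_i$. Force it to support a Hintikka superset $H$. If $H$ agrees with $H_l$ on $\Sigma_0\cup\Sigma_i$, append $H$ to $S$ with origin $(l,\langle i\rangle\alpha)$. The result is a stack, where (d) follows from (S1), and $(x_1,\dots,x_r,v)$ is a copy of it. Otherwise $x_l$ supports a formula outside $H_l$, and Lem. 4 applies. ∎

Different groups of copies may produce different successors. The algorithm in Fig. 2 therefore starts with enough copies to afford the pigeonhole principle in every round. Put
$$N=2^\ell(gb)^h .$$

> **Function** $\mathtt{Forest}(\phi)$
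>
> 1. Start from $w_1:\phi,\dots,w_N:\phi$, with distinct labels. Apply Lem. 1 to each $w_k$ and the set $\{\chi\}$.
> 2. Choose a Hintikka set $H$ that was obtained at least $(gb)^h$ times. Let $S=(H)$, and let $C$ consist of $(gb)^h$ of the corresponding copies $(w_k)$.
> 3. If $S$ is stable, stop and return $\mathtt{false}$.
> 4. Divide $C$ into groups of $g$ copies, and apply Lem. 5 to each group in turn.
> 5. Choose a successor $S'$ that was obtained from at least $|C|/(gb)$ groups. Replace $S$ by $S'$, replace $C$ by exactly $|C|/(gb)$ of these new copies, and go to 3.

**Fig. 2.** Proof-search on forests. Each branch has its own $S$ and $C$, and is closed as soon as it reaches an initial sequent. The result is $\mathtt{true}$ if all branches close.

**Lemma 6 (Invariance).** *Every instruction of $\mathtt{Forest}(\phi)$ can be carried out. Every generated sequent is acyclic and has at most $2N$ labels.*

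*Proof.* Instruction 2 is possible because there are at most $2^\ell$ Hintikka sets. We claim that, after $e$ executions of instruction 5, the sequent is acyclic and $C$ consists of $(gb)^{h-e}$ separated copies of $S$. This is clear for $e=0$.

Assume it for $e$. The branch has passed through $e+1$ stacks, so $e<h$ by Lem. 2. Hence $|C|$ is a multiple of $gb$.

Give each group a *region*: the union of the territories of its copies, together with its new label once that exists. The regions are pairwise disjoint. By Lem. 5(2), treating a group adds edges only within its own region. So each region remains a union of components, and the copies in untreated groups remain separated. By Lem. 5(3), no cycle arises.

The $|C|/g$ new copies lie in different regions, so they are separated. As $S$ has at most $b$ successors, instruction 5 is possible. This proves the claim.

Finally, each group adds at most one label. The total number added on a branch is at most $\sum_{e<h}(gb)^{h-e}\le2(gb)^h\le N$. ∎

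**Theorem 3 (Correctness and Termination).** *$\mathtt{Forest}(\phi)$ terminates. If it returns $\mathtt{true}$, it has built an acyclic derivation of $w_1:\phi,\dots,w_N:\phi$, and $\phi$ is a theorem. If it returns $\mathtt{false}$, then $\phi$ has a finite counter-model.*

*Proof.* Each instruction builds a finite tree of inferences, and by Lem. 2 each branch has at most $h$ rounds. If the result is $\mathtt{false}$, Lem. 3 applies. If it is $\mathtt{true}$, we have a derivation, which is acyclic by Lem. 6.

In that case, replace every $w_k$ by $w_1$, and delete $N-1$ occurrences of $w_1:\phi$ from every sequent. All inferences remain correct, because no $w_k$ is an eigenvariable and the replacement preserves $\sim_i$. We obtain a derivation of $w_1:\phi$, so $\phi$ is a theorem by Thm. 1. ∎

*Proof of Theorem 2.* For a theorem $\phi$, the algorithm returns $\mathtt{true}$. For (1), apply $(\Box)$ to $w:\Box\phi$ exactly $N$ times and continue with the derivation found, carrying $w:\Box\phi$ along. For (2), take the derivation of $w_1:\phi$ from the preceding proof, with $w=w_1$. A cycle that avoids $w$ would already have been a cycle before the replacement. ∎

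**A Note on Formula Interpretations.** Every sequent in an acyclic derivation can be read as a formula, in the usual way (cf. [4]). Choose a root in each component. Let $\iota(x)$ be the disjunction of the formulae labelled by $x$ and of the formulae $[i]\iota(y)$, for the children $y$ joined to $x$ by an $\mathcal R_i$-atom. An empty disjunction is read as $p\wedge\overline p$. Since each $\mathcal R_i$ is symmetric, $\iota(x)$ is false at a world exactly when the subtree at $x$ can be interpreted with $x$ at that world, its atoms true and its formulae false. The sequent thus corresponds to the disjunction of the formulae $\Box\iota(x)$ over all roots $x$. By Thm. 2(1), the calculi of [8] can therefore be used as cut-free calculi on multisets of nested sequents, for any number of agents, by deriving $\Box\phi$ in place of $\phi$.

## 5 The Size of the Forests

Let $F^m_n(\ell)$ be the least number with the following property: for every theorem $\phi$ with $|\phi|\le\ell$, the sequent $w:\Box\phi$ has an acyclic derivation with at most that many labels in each sequent. Define $D^m_n(\ell)$ in the same way for arbitrary derivations.

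**Theorem 4 (The Cost of Acyclicity).** *Fix $m\ge2$ and $n\geq 0$.*

1. *If $n\ge1$, then $D^m_n(\ell)\le\ell^{O(1)}$, whereas $2^{\Omega(\ell)}\le F^m_n(\ell)\le2^{\ell^{O(1)}}$.*
2. *If $n=0$, then $D^m_0(\ell)\le2^{2^{O(\ell)}}$, whereas $F^m_0(\ell)=2^{2^{2^{\Theta(\ell)}}}$.*

*Proof.* We have $h=O(\ell^{2mn+4})$ for $n\ge1$, and $h\le2^{2^{O(\ell)}}$ for $n=0$. In both cases $gb\le2^{O(\ell)}$. Lem. 6 gives $F^m_n(\ell)\le2N+1$, which yields the upper bounds on $F^m_n$.

If cycles are allowed, we can keep a single copy and apply Lem. 5 with $c_1=\dots=c_g$. Hence $D^m_n(\ell)\le h+2$.

The lower bounds are Lem. 7 and Lem. 9 below. ∎

In both lower bounds we take an arbitrary acyclic derivation and follow one branch upwards, assigning data to each label when it first appears. The branch ends in an initial sequent, and we show that this sequent is large. A label can only assert subformulae of the formula asserted at the root, so the source of each assertion can be traced.

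### 5.1 Limited Choice

Let $n\ge1$ and $k\ge1$. For $0\le j<n$, let $e_j$ be the conjunction of $q_j$ with all $\overline{q_l}$ for $l<n$, $l\ne j$. Define
$$\theta_{k+1}=p\wedge\overline p,\qquad
\theta_t=\langle2\rangle(e_0\wedge a_t)\ \wedge\ \langle2\rangle\big(e_0\wedge[1](\overline{a_t}\vee\theta_{t+1})\big)\quad(1\le t\le k),$$
$$\zeta_k=\theta_1\wedge\bigwedge_{0<j<n}\Diamond[1]e_j .$$
Here $p$, the $q_j$ and the $a_t$ are distinct variables. For fixed $n$, we have $|\zeta_k|=O(k)$.

**Lemma 7.** *Let $m\ge2$ and $n\ge1$. Then $\overline{\zeta_k}$ is a theorem of $\mathsf{Ldm}^m_n$, and every acyclic derivation of $w:\Box\overline{\zeta_k}$ contains a sequent with at least $2^k$ labels.*

*Proof.* In a model of $\zeta_k$, there are $n-1$ distinct $1$-choices that contain no $e_0$-world. So all $e_0$-worlds lie in a single $1$-choice. Hence, if $\theta_t$ is true somewhere, so is $\theta_{t+1}$. As $\theta_{k+1}$ is false everywhere, there is no such model.

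Now take an acyclic derivation. Give each label a colour in $\{0,\dots,n-1\}$:

- a witness for $\Diamond[1]e_j$ has colour $j$;
- the eigenvariable of an $(\mathsf{IOA})$ inference has the colour of $u_1$;
- all other labels have colour $0$.

Call the witnesses for the first conjunct of $\theta_t$ *$t$-receivers*, and those for the second conjunct *$t$-senders*.

We select the branch as follows. At $(\mathsf{APC}^1_n)$, choose a premise that joins two labels of equal colour. At $(\mathsf{APC}^i_n)$ with $i>1$, choose any premise. When $\overline{a_t}\vee\theta_{t+1}$ is split at $y$, choose $\theta_{t+1}$ if $y$ is a $t$-receiver, and $\overline{a_t}$ otherwise.

Colours are constant on $1$-classes, so $e_j$ is asserted only by labels of colour $j$. Moreover, $a_t$ is asserted only by $t$-receivers, and $\overline{a_t}$ only by other labels. The branch can therefore close only on $p$ and $\overline p$. Thus some label eventually asserts $\theta_{k+1}$.

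We show by induction on $t$ that, in each sequent of the branch, a label asserting $\theta_t$ lies in a component with at least $2^{t-1}$ labels. This is trivial for $t=1$.

Let $y$ assert $\theta_{t+1}$. Then $y$ is a $t$-receiver, and $y\sim_1x$ for some $t$-sender $x\neq y$. Consider the first sequent that contains both $x$ and $y$. One of them has just been introduced, and its only edge is an $\mathcal R_2$-edge. If they were connected at that point, the connecting path would differ from the later path of $\mathcal R_1$-edges between them, giving a cycle.

So at that point they lie in different components. Each of the two contains a label asserting $\theta_t$, namely the label from which the witness was introduced. By the induction hypothesis, each has at least $2^{t-1}$ labels. The component of $y$ later includes both. ∎

### 5.2 Unlimited Choice

For $n=0$ we force doubly exponentially many doublings. Think of choices as procedure calls. A call of value $d>0$ makes two calls of value $d-1$, one after the other, and then returns. A call of value $0$ can return only when it is crossed with a call of value $0$ of the other agent. Even then, only one of the two is guaranteed to return.

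Let $k\ge1$ and $K=2^k-1$. For $i\in\{1,2\}$, write $i'=3-i$. We use variables $c_{i,0},\dots,c_{i,k-1}$, read as the binary digits of a number $\#_i$. We also use variables $\mathit{top}_i,\mathit{fst}_i,\mathit{snd}_i,\mathit{ret}_i$, called *tags*.

Let $Z_i$ and $M_i$ be the conjunctions of literals expressing $\#_i=0$ and $\#_i=K$. The formula
$$P_i=\overline{Z_i}\wedge(c_{i,0}\leftrightarrow\overline{c_{i',0}})\wedge\bigwedge_{j<k-1}\Big((c_{i,j+1}\leftrightarrow\overline{c_{i',j+1}})\leftrightarrow(\overline{c_{i,j}}\wedge c_{i',j})\Big)$$
expresses $\#_{i'}=\#_i-1$. Let $\gamma$ be the conjunction of the following formulae, for $i\in\{1,2\}$ and $j<k$:

- **(G1)** $c_{i,j}\to[i]c_{i,j}$ and $\overline{c_{i,j}}\to[i]\overline{c_{i,j}}$;
- **(G2)** $\big((\mathit{top}_i\vee\mathit{fst}_i\vee\mathit{snd}_i)\wedge\overline{Z_i}\big)\to\langle i\rangle(P_i\wedge\mathit{fst}_{i'})$;
- **(G3)** $\mathit{ret}_i\to[i]\Big(\overline{\mathit{top}_i}\wedge\big(\mathit{fst}_i\to\langle i'\rangle(P_{i'}\wedge\mathit{snd}_i)\big)\wedge\big(\mathit{snd}_i\to\langle i'\rangle\mathit{ret}_{i'}\big)\Big)$;
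- **(G4)** $(Z_1\wedge Z_2)\to(\langle1\rangle\mathit{ret}_1\vee\langle2\rangle\mathit{ret}_2)$.

Put $\xi_k=\Box\gamma\wedge\Diamond(\mathit{top}_1\wedge M_1)\wedge\Diamond(\mathit{top}_2\wedge M_2)$. Then $|\xi_k|=O(k)$.

**Lemma 8.** *For $m\ge2$, the formula $\overline{\xi_k}$ is a theorem of $\mathsf{Ldm}^m_0$.*

*Proof.* Suppose that $\xi_k$ has a model. By (G1), $\#_i$ is constant on each $i$-choice, and we call this number its *value*. An $i$-choice is *called* if one of its worlds satisfies $\mathit{top}_i\vee\mathit{fst}_i\vee\mathit{snd}_i$. It is *done* if one of its worlds satisfies $\mathit{ret}_i$.

By (C2) and (G4), there is $s\in\{1,2\}$ such that all $s$-choices of value $0$ are done. Otherwise, a $1$-choice and a $2$-choice of value $0$, neither of them done, would meet in a world violating (G4).

We show by induction on $d$ that every called $i$-choice $X$ of value $d$ is done, where $i=s$ for even $d$ and $i=s'$ for odd $d$. The case $d=0$ is clear.

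Let $d>0$. By (G2), $X$ contains a world satisfying $\mathit{fst}_{i'}$ with $\#_{i'}=d-1$. Its $i'$-choice is called, and hence done. By (G3) for $i'$, $X$ then contains a world satisfying $\mathit{snd}_{i'}$ with $\#_{i'}=d-1$. Its $i'$-choice is also done. By (G3) again, $X$ contains a world satisfying $\mathit{ret}_i$.

Taking $d=K$, we find a world satisfying $\mathit{top}_i$ whose $i$-choice is done. This contradicts (G3). ∎

**Lemma 9.** *For $m\geq2$, every acyclic derivation of $w:\Box\overline{\xi_k}$ in $\mathsf{Ldm}^m_0\mathsf L$ contains a sequent with at least $2^{2^K}$ labels, where $K=2^k-1$.*

*Proof.* There is no $(\mathsf{APC})$ rule. So every atom $\mathcal R_iuv$ is added by the inference that has $v$ as its eigenvariable, and each $v$ receives at most one such atom for each $i$. Consequently, distinct $i$-classes never merge. Each has a unique *founder*, its only member that is not the target of an $\mathcal R_i$-atom. Every other member is attached to the class at the moment it is introduced.

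*The branch.* Give each label $v$ two numbers $\#_1(v),\#_2(v)$ and at most one tag.

- If $v$ is introduced as an eigenvariable with an atom $\mathcal R_iuv$, where $i\in\{1,2\}$, put $\#_i(v)=\#_i(u)$.
- If $v$ is a witness for $\langle i\rangle(P_i\wedge a)$ asserted by $u$, also put $\#_{i'}(v)=\#_i(u)-1$.
- All numbers not yet specified equal $K$.
- Witnesses for $\langle i\rangle(P_i\wedge a)$, $\langle i\rangle\mathit{ret}_i$ and $\Diamond(\mathit{top}_i\wedge M_i)$ carry the tags $a$, $\mathit{ret}_i$ and $\mathit{top}_i$, respectively. Other labels carry no tag.

These data give a truth value at each label to every modality-free formula over our variables. The number $\#_i$ is constant on each $i$-class, and we call it the *value* of the class. An $i$-class is *done* if it contains a label tagged $\mathit{ret}_i$.

For the eigenvariable $v$ of an $(\mathsf{IOA})$ inference, choose a *side* $i\in\{1,2\}$ such that, in the conclusion, the component of $u_i$ is no larger than that of $u_{i'}$. A label absent from the conclusion counts as a singleton.

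When a disjunction with a modality-free left disjunct is split at $x$, follow the left disjunct if it is true at $x$, and the right one otherwise. In particular, we pass to the consequent of an implication in (G1)–(G4) only where its antecedent is true. The only other disjunction is $\langle1\rangle\mathit{ret}_1\vee\langle2\rangle\mathit{ret}_2$. Here we follow $\langle i\rangle\mathit{ret}_i$, where $i$ is the side of $x$.

Induction along the branch shows that these instructions make sense:

- The formula $\langle i\rangle(P_i\wedge a)$ is asserted only where $\overline{Z_i}$ is true, by (G2), or at a label tagged $\mathit{fst}_{i'}$, by (G3). Such a label satisfies $P_i$. In both cases $\#_i>0$, so the subtraction is defined.
- The last disjunction is asserted only where $\#_1=\#_2=0$. Every witness has a non-zero number, and so does every label not introduced as an eigenvariable. Hence a label with $\#_1=\#_2=0$ is the eigenvariable of an $(\mathsf{IOA})$ inference, and it has a side.

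*How the branch closes.* Every modality-free formula asserted by a label is true at that label, except possibly $\overline{\mathit{top}_i}$ at a label whose $i$-class is done. Indeed, truth passes to conjuncts and to the chosen disjuncts. Witnesses satisfy their modality-free bodies by construction. The digits propagated by (G1) are correct, because $\#_i$ is constant on $i$-classes. The only remaining source is the conjunct $\overline{\mathit{top}_i}$ in (G3), which reaches only classes that are done.

Thus the initial sequent at the top of the branch contains, for some $i$, a label $z$ tagged $\mathit{top}_i$ whose $i$-class is done. This class has value $K$ and founder $z$. From now on, classes are taken in this top sequent.

*The tree of calls.* A label tagged $\mathit{fst}_{i'}$ or $\mathit{snd}_{i'}$ is introduced with an $\mathcal R_i$-atom only, so it founds its $i'$-class. Call that class a *child* of the $i$-class of the label. Each class has at most one parent, and the value of a child is one less than that of its parent.

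We claim that a done $i$-class $X$ of value $d>0$ has two distinct done children. Since $X$ is done, some $y\in X$ asserts $\langle i\rangle\mathit{ret}_i$. As $d>0$, this assertion does not come from (G4), so it comes from (G3) for $i'$. Hence $y$ is tagged $\mathit{snd}_{i'}$, and its $i'$-class is done.

In turn, $y$ is a witness for $\langle i\rangle(P_i\wedge\mathit{snd}_{i'})$, asserted by some $x\in X$. This assertion also comes from (G3) for $i'$. Hence $x$ is tagged $\mathit{fst}_{i'}$, and its $i'$-class is done. The distinct labels $x$ and $y$ found the two required children.

It follows that the class of $z$ has at least $2^K$ distinct done descendants of value $0$. Moreover, every label in the class of $z$ or in a descendant class is connected to $z$ from the moment it is introduced. This follows by induction on the order of introduction: each such label other than $z$ is attached to an earlier member of its own class or of the parent class.

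*The doublings.* Let $X$ be one of these $2^K$ descendants, say a $j$-class. Some $y\in X$ asserts $\langle j\rangle\mathit{ret}_j$. This cannot come from (G3), since a label tagged $\mathit{snd}_{j'}$ has $\#_j>0$. So it comes from (G4). Thus $\#_1(y)=\#_2(y)=0$, and $y$ has side $j$.

Consider the $(\mathsf{IOA})$ inference that introduced $y$. Its labels $u_1$ and $u_2$ occur in the conclusion, for otherwise their numbers would be $K$. They lie in different components of the conclusion, because the premise is acyclic. The label $u_j$ belongs to $X$, so it lies in the component of $z$. By the choice of side, the other component is at least as large. Hence this inference at least doubles the size of the component of $z$.

The label $y$ and its side determine $X$, so different descendants give different inferences. The component of $z$ is therefore doubled at least $2^K$ times. ∎

## 6 Conclusion

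The forestlike derivations that Lyon and van Berkel found for one agent exist for any number of agents and any bound on choices, provided that edge directions are ignored and one label is excepted. They require no new rule. They do require introducing witnesses for formulae that already have one, which is exactly what the realization tests of [8] prevent. For two or more agents the restriction is expensive: with unlimited choice, acyclic derivations of $w:\Box\phi$ need triply exponentially many labels in the worst case, and that many suffice.

We leave two questions open. For $n\ge1$ our bounds are $2^{\Omega(\ell)}$ and $2^{\ell^{O(1)}}$, and we have not determined the degree of the polynomial. Also, our lower bounds concern acyclic derivations only. We do not know whether some larger constant bound on treewidth removes the additional exponential.

## A Proofs

**Lemma 1 (Saturation).** *If $x$ supports $G\subseteq\Sigma$, then we can force, without new labels or atoms, that $x$ supports a Hintikka set $H\supseteq G$.*

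*Proof.* We use induction on $|\Sigma\setminus G|$. If $G$ is a Hintikka set, there is nothing to do. If it contains complementary literals, then $x$ asserts both and the sequent is initial. Otherwise one of the following holds.

- $G$ contains a conjunction but lacks one of its conjuncts. Then $x$ asserts the conjunction, and $(\vee)$ makes it assert both conjuncts.
- $G$ contains a disjunction but neither disjunct. Then $(\wedge)$ makes $x$ assert a disjunct in each premise.
- $G$ contains $[i]\alpha$ but not $\alpha$. Then some $y\sim_ix$ asserts $[i]\alpha$. The rule $(\mathsf{Pr}_i)$, or $(\Diamond)$ if $i=0$, makes $x$ assert $\alpha$.

In each premise, $x$ supports a proper superset of $G$, and the induction hypothesis applies. ∎

**Lemma 2 (Bounded Progress).** *A stack has at most $b$ successors. A sequence of stacks, each a successor of the previous one, has at most $h$ members.*

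*Proof.* Every leader is the first index to have some $i$-type, with $i\in Ag$. So there are at most $m2^\ell$ leaders. If $n>0$, then by (d) there are at most $mn$ leaders before the last index. In both cases a stack has at most $\lambda$ leaders. By (b) and (c), its length is at most $1+\lambda\ell=\rho$.

A successor of a given stack is determined by its length, its last set and the origin of its last index, if there is one. This leaves at most $\rho\cdot2^\ell\cdot\rho\ell=b$ possibilities.

To a stack of length $r$ with leaders $j_1<\dots<j_s$, assign the sequence of pairs
$$\big((j_1,|H_{j_1}|),\ \dots,\ (j_s,|H_{j_s}|),\ (r+1,0)\big).$$
Order the pairs, and then the sequences, lexicographically. All sets in a stack are non-empty, by (a) and (b). We check that passing to a successor strictly increases the sequence.

- Suppose that $H$ is appended. The first $s$ pairs are unchanged. The pair $(r+1,0)$ becomes $(r+1,|H|)$ if the new index is a leader, and $(r+2,0)$ if it is not.
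- Suppose that $H_{j_t}$ is replaced by $H'\supsetneq H_{j_t}$ and the later entries are deleted. The first $t-1$ pairs are unchanged. The next pair becomes $(j_t,|H'|)$ if $j_t$ is still a leader, and $(j_t+1,0)$ if it is not.

Each sequence has at most $\lambda+1$ entries, all taken from $\{1,\dots,\rho+1\}\times\{0,\dots,\ell\}$. There are at most $h$ such sequences. ∎
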